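# The Exact Error Exponent of Fixed-Degree Sum-of-Squares Radius Certificates for Polytopes with Polynomially Many Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scherer and Hol proved that quadratic sum-of-squares multipliers certify that a compact polytope lies in some ball. We determine how far the certified radius can exceed the true one, for multipliers of any fixed degree $2k\ge2$. For full-dimensional polytopes in $\mathbb R^m$ with at most $m^a$ facets, where $a>1$ is fixed, the worst ratio is $m^{k/(4k-1)+o(1)}$. The lower bound needs only $2m$ facets. Hence every increase of the degree gains a power of the dimension in the worst case, and no fixed degree reaches the exponent $1/4$. The examples also give polynomial lower bounds for fixed-degree matrix sum-of-squares relaxations of robust semi-definite programs with affine uncertainty.

## 1. Introduction

Sum-of-squares (SOS) relaxations of robust semi-definite programs converge if the description of the uncertainty set certifies its own boundedness [12, 15, 16]. Consider a compact polytope with nonempty interior,
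$$\mathcal G=\{x\in\mathbb R^m:\ g_1(x)\ge0,\dots,g_q(x)\ge0\},$$
where the $g_j$ are nonconstant and affine. The required constraint qualification is an identity
$$r^2-\|x\|^2=\psi_0(x)+\sum_{j=1}^q\psi_j(x)g_j(x),\qquad \psi_0,\dots,\psi_q\ \text{SOS}.\tag{1}$$
Such an identity exists by work of Jacobi and Prestel [9]. Scherer and Hol [16, Theorem 4] showed that the $\psi_j$ can be taken quadratic if $r$ is large enough.

This paper asks how large $r$ has to be, and how much is gained from higher degrees. Let $r_k$ be the infimal $r\ge0$ for which (1) holds with all $\deg\psi_j\le2k$, and put $r_{\rm opt}=\max_{x\in\mathcal G}\|x\|$. Then $r_k/r_{\rm opt}$ measures the conservatism of the relaxation for one of the simplest robust programs.

Computing $r_{\rm opt}$ is NP-hard [6]. For convex bodies given by an oracle, the best factor achievable in polynomial time has order $\sqrt{m/\log m}$ [7]. If $\mathcal G=-\mathcal G$, the rounding argument of Nemirovski, Roos and Terlaky [14] gives $r_1/r_{\rm opt}=O(\sqrt{\log q})$. Kellner and Theobald [11] used quadratic multipliers for polytope containment, with a sufficient condition that involves a dilation by $\sqrt m$. Much recent work concerns the limit $k\to\infty$ for a fixed set [2, 8], and optimal rates were announced in [5], with constants that depend on the instance.

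We fix $k$ and let the dimension grow. For polynomially many facets, the worst-case exponents turn out to be
$$\tfrac13,\ \tfrac27,\ \tfrac3{11},\ \tfrac4{15},\ \dots$$
We know of no published result that determines them. The main difficulty is the lower bound for $k\ge2$, where moments of high order must be compatible with all constraints at once.

Section 2 states the main result, and Section 3 proves the upper bound. Section 4 constructs building blocks for dual functionals, which are assembled in Section 5. A probabilistic lemma is proved in the appendix.

## 2. The radius in the constraint qualification

### 2.1. Dual functionals

Let $\mathcal P_k$ denote the polynomials of degree at most $k$. A *$k$-functional* is a linear functional $L$ on $\mathcal P_{2k+1}$ with $L(1)=1$ and
$$L(h^2)\ge0,\qquad L(g_jh^2)\ge0\qquad(h\in\mathcal P_k,\ j=1,\dots,q).$$

**Lemma 1.** *$r_k^2$ is the supremum of $L(\|x\|^2)$ over all $k$-functionals.*

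*Proof.* Applying $L$ to (1) gives one inequality. The right-hand sides of (1) with $\deg\psi_j\le 2k$ form a closed convex cone, because integration over $\mathcal G$ bounds their Gram matrices. If $0\le r<r_k$, some functional is therefore nonnegative on this cone and negative at $r^2-\|x\|^2$. Add a small multiple of an evaluation at a point of $\mathcal G$, and normalize. ∎

### 2.2. The main result

**Theorem 1.** *Let $k\ge1$.*

*(a) Every full-dimensional compact polytope in $\mathbb R^m$ described by $q$ inequalities satisfies*
$$r_k\le7\,(m\ln 2q)^{k/(4k-1)}\,r_{\rm opt}.$$

*(b) For every $\varepsilon>0$ and all $m\ge m_0(k,\varepsilon)$, there is such a polytope with $q\le2m$ and*
$$r_k\ge m^{k/(4k-1)-\varepsilon}\,r_{\rm opt}.$$

Applying (a) with $k+1$ to the polytopes in (b) shows that $r_k/r_{k+1}$ can be as large as $m^{1/((4k-1)(4k+3))-o(1)}$ for fixed $k$.

**Corollary 1.** *Consider infimizing $y$ subject to*
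$$F(x,y)=\begin{pmatrix}y&x^T\\x&yI_m\end{pmatrix}\succ0\quad\text{for all }x\in\mathcal G.$$
*Relax the constraint, as in [16], to $F=S_0+\sum_jS_jg_j+\eta I$ with $\eta>0$ and SOS matrices $S_j$ of degree at most $2k$. For fixed $k,\varepsilon$ and large $m$, there is a polytope with $q\le2m$ for which the relaxed value is at least $m^{(k+1)/(4k+3)-\varepsilon}$ times the true one.*

*Proof.* The true value is $r_{\rm opt}$. Evaluate both sides of the relaxed identity as quadratic forms at the vector $(y,-x)$. The left side becomes $y(y^2-\|x\|^2)$, and $y>0$. Hence $y\ge r_{k+1}$, and Theorem 1(b) applies. ∎

## 3. Proof of the upper bound

Scale so that $r_{\rm opt}=1$. For a $k$-functional $L$, put
$$\mu=L(x),\qquad \Sigma=L\big((x-\mu)(x-\mu)^T\big),\qquad |h|_L=L(h^2)^{1/2}.$$
By Farkas' lemma, $L(fh^2)\ge0$ for $h\in\mathcal P_k$ and every affine $f$ that is nonnegative on $\mathcal G$. In particular, $\mu\in\mathcal G$. If $f$ is affine and $|f|\le\beta$ on $\mathcal G$, it follows that
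$$|L(fhh')|\le\beta|h|_L|h'|_L\quad(h,h'\in\mathcal P_k),\qquad |fh|_L\le\beta|h|_L\quad(h\in\mathcal P_{k-1}).\tag{2}$$
The second inequality comes from the first with $h'=fh$.

The centroid $c_0$ of $\mathcal G$ satisfies Minkowski's inequality $\max_{\mathcal G}g_j\le(m+1)g_j(c_0)$. Put $c=(\mu+c_0)/2$ and normalize the constraints as $g_j(x)=1+a_j^T(x-c)$. Then $g_j(\mu),g_j(c_0)\le2$, so $g_j\le w:=4m$ on $\mathcal G$. Using the identity $wg(w-g)=g^2(w-g)+(w-g)^2g$, we obtain
$$L(g_j)\le2,\qquad L(g_j^2)\le wL(g_j)\le8m.\tag{3}$$

For $v\ne0$, both points $c\pm v/\max_j|a_j^Tv|$ lie in $\mathcal G$. Hence $\|v\|\le\max_j|a_j^Tv|$. We round at random, in the spirit of [14]: take $v=A\xi$ with $\xi$ standard Gaussian. Since $\mathbb E e^{\xi_1^2/4}=\sqrt2$, Jensen's inequality yields, for every matrix $A$,
$$\|A\|_F^2\le4\ln(2q)\max_j\|A^Ta_j\|^2.\tag{4}$$

Let $\ell=v^T(x-\mu)$, so that $|\ell|\le2\|v\|$ on $\mathcal G$. The difference between $t^{2k}$ and any of its tangents is SOS. Thus Jensen's inequality for this function holds for $L(g_j\,\cdot)$, and
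$$(a_j^T\Sigma v)^{2k}=L(g_j\ell)^{2k}\le2^{2k-1}L(g_j\ell^{2k}).$$
Write $g_j\ell^{2k}=\ell\cdot(g_j\ell^{k-1})\cdot\ell^k$. By (2), $L(g_j\ell^{2k})\le(2\|v\|)^{2k-1}|g_j|_L|\ell|_L$. With (3), this gives
$$(a_j^T\Sigma v)^{2k}\le4^{2k}\sqrt m\,\|v\|^{2k-1}(v^T\Sigma v)^{1/2}.\tag{5}$$

Let $\sigma_i>0$ be the $i$-th largest eigenvalue of $\Sigma$, and let $A$ project orthogonally onto the first $i$ eigenvectors. For $v=\Sigma^+Aa_j$ we have
$$a_j^T\Sigma v=\|Aa_j\|^2,\qquad\|v\|\le\|Aa_j\|/\sigma_i,\qquad v^T\Sigma v\le\|Aa_j\|^2/\sigma_i.$$
With $\theta=2k/(4k-1)\le2/3$, inequality (5) implies $\|Aa_j\|^2\le16m^{1/(2k)}\sigma_i^{-1/\theta}$. Since $\|A\|_F^2=i$, we infer from (4) that
$$\sigma_i\le\big(64\,m^{1/(2k)}\ln(2q)/i\big)^\theta.$$
Now $\sum_{i\le m}i^{-\theta}\le3m^{1-\theta}$ and $\theta/(2k)+1-\theta=\theta$. Therefore
$$L(\|x\|^2)\le1+\operatorname{tr}\Sigma\le49(m\ln2q)^\theta.$$
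Lemma 1 proves Theorem 1(a). ∎

*Remark 1.* For comparison, consider the linear program that writes $r^2-\|x\|^2$ as a nonnegative combination of $1$, the $g_i$ and the products $g_ig_j$. Its dual functionals satisfy $L(g_j(2\|v\|\pm\ell))\ge0$, so $\|\Sigma a_j\|\le4$. Then (4) with $A=\Sigma$ gives $\operatorname{tr}\Sigma\le8\sqrt{m\ln2q}$. This program thus loses at most a factor $3(m\ln2q)^{1/4}$. By Theorem 1(b), it beats (1) at each fixed degree by a power of $m$ on suitable polytopes.

## 4. Building blocks for dual functionals

The polytope in Theorem 1(b) will have variables $(x,z)\in\mathbb R^n\times\mathbb R^N$. Up to constants, its constraints are $M|u_j^Tx|\le z_j$ and a bound on $\sum_jz_j$.

We want a functional under which $x$ resembles a standard Gaussian vector, while each $z_j$ has mean much smaller than $M$. Multiplying a Gaussian density by $Mu_j^Tx$ amounts to differentiating along a shift of length $M$. We construct a correction that makes multiplication by $z_j$ dominate this derivative. The correction does not come from a measure, so we add Poisson jumps to preserve positivity in degree $2k$. The effect of these jumps on the other constraints is repaired in Section 5.

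### 4.1. Generators

An *operator* is a formal power series, with constant coefficients, in the partial derivatives with respect to $(x,z)$. Operators commute and act on polynomials. A *generator* is an operator $\Psi$ without constant term. It defines the functional
$$L_\Psi(f)=(e^\Psi f)(0).$$
Let $\operatorname{cov}\Psi$ be the matrix with entries $(\Psi(x_ax_b))(0)$.

For a linear form $\ell$, the commutator $[\Psi,\ell]$ is again an operator, obtained by differentiating the series. We have
$$L_\Psi(\ell f)=L_\Psi([\Psi,\ell]f).\tag{6}$$

Write $A\preceq_\Psi B$ if $L_\Psi(A(h^2))\le L_\Psi(B(h^2))$ for all $h\in\mathcal P_k$. Call $\Psi$ *positive* if $0\preceq_\Psi1$. Directional derivatives $\partial_w$, the operators $\frac12\partial^TQ\partial$ with $Q\succeq0$, and $\Lambda(e^{\partial_w}-1)$ with $\Lambda\ge0$ are positive, since they generate point masses, Gaussian laws and Poisson laws. Moreover,
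$$A\preceq_\Psi B\ \text{ and }\ \Psi'\text{ positive}\quad\Longrightarrow\quad A\preceq_{\Psi+\Psi'}B.\tag{7}$$
To see this, apply the tensor product of the two positive semi-definite forms to $h(w+w')\in\mathcal P_k\otimes\mathcal P_k$.

### 4.2. Parameters and constraint vectors

Fix $k$ and $0<\varepsilon<1/(16k)$, and let $n$ be large. From now on $C$ denotes constants that depend only on $k$ and $\varepsilon$. Put $N=400n$, $[N]=\{1,\dots,N\}$ and
$$\rho=n^{1/(8k-2)},\quad\delta=n^{-\varepsilon},\quad R=\delta\rho^{2k-1},\quad M=\rho R,\quad\lambda=\delta/R^2,\quad\gamma=M^2/n.$$
Then $n^{-1/2}\le\lambda\le1$, $M^2\ge\sqrt n$, and
$$MR=\delta^2\sqrt n,\qquad\lambda MR\le\rho,\qquad\gamma\sqrt n\le\rho,\qquad\rho^{2k}\lambda^{-1/2}=\sqrt{\delta n}.\tag{8}$$

Given $u_1,\dots,u_N\in\mathbb R^n$ and $S\subset[N]$, let $\mathcal V_0(S)=\{u_j:j\in S\}$. Obtain $\mathcal V_{p+1}(S)$ by adjoining to $\mathcal V_p(S)$ all vectors
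$$n^{(s-1)/2}\sum_{i\notin S}(u_i^Tb_1)\cdots(u_i^Tb_s)\,u_i,\qquad 1\le s\le p+1,\quad b_1,\dots,b_s\in\mathcal V_p(S).\tag{9}$$

**Lemma 2.** *For fixed $p$ and large $n$, there are unit vectors $u_1,\dots,u_N$ with the following properties.*

*(i) $\|\sum_ju_ju_j^T\|$ is bounded by an absolute constant.*

*(ii) $\sum_j|u_j^Tx|\ge\sqrt n\,\|x\|$ for all $x$.*

*(iii) If $|S|\le p$, $b\in\mathcal V_p(S)$ and $i\notin S$, then $\|b\|$ and $\sqrt n\,|u_i^Tb|$ are at most $(\ln n)^{C_p}$.*

The proof is in Appendix A. We use such vectors, with a value of $p$ that depends only on $k,\varepsilon$ and is determined in Section 5.1. Write $\ell_j(x)=u_j^Tx$.

### 4.3. Definition of a block

A pair $(\Sigma,\mathcal I)$ with $\mathcal I\subset[N]$ is *admissible* if $0\preceq\Sigma\preceq CI_n$ and
$$|u_j^T\Sigma u_i|\le\nu:=n^{-1/2}(\ln n)^C\qquad(i\in\mathcal I,\ j\in[N],\ j\ne i).$$
Let $E$ be the $[N]\times\mathcal I$ matrix with $E_{ji}=u_j^T\Sigma u_i$ for $j\ne i$ and $E_{ii}=0$. By Lemma 2(i), $\|E\|\le C$.

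For $i\in\mathcal I$ and $\zeta,\omega\in\{0,\dots,k+1\}$, set
$$X_i=R\,(\Sigma u_i)^T\partial_x,\qquad Z_i=n\,\partial_{z_i},\qquad J_{i\zeta\omega}=e^{\zeta X_i+\omega Z_i}-1-\zeta X_i.$$
The *jump generator* is
$$K=\sum_{i,\zeta,\omega}\Lambda_\omega J_{i\zeta\omega},\qquad\Lambda_0=\lambda,\quad\Lambda_\omega=1/n\ \ (\omega\ge1).$$

To define the correction, let $\xi=(\xi_0,\dots,\xi_{2k})$ be uniform on $[-1,1]^{2k+1}$. Put $\Phi(t)=\mathbb Ee^{\xi\cdot t}$ and $\Phi_s=\partial\Phi/\partial t_s$. Define operators $\phi_i=(\phi_i^0,\dots,\phi_i^{2k})$, $i\in\mathcal I$, by
$$\begin{aligned}
P_i^s&=\gamma Z_i\Phi_s(\phi_i),& V^s&=EP^s\quad(0\le s\le 2k),\qquad V^{2k+1}=0,\\
\phi_i^0&=\rho X_i+V_i^1,&\phi_i^s&=V_i^{s-1}+V_i^{s+1}\quad(1\le s\le2k).
\end{aligned}\tag{10}$$
Because of the factor $Z_i$, iteration gives a unique solution in formal power series in the $X_i,Z_i$. The *correction* is
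$$H=M^{-2}\sum_{i\in\mathcal I}\Big(\gamma Z_i\Phi(\phi_i)-\sum_{s=0}^{2k-1}P_i^sV_i^{s+1}\Big).$$

This is the usual stationary-value expression for a sum over trees. When we differentiate it, the terms containing $dP_i^s$ cancel, because $E$ is symmetric on $\mathcal I\times\mathcal I$. What remains is
$$M^2\,dH=\sum_i\big(\gamma\Phi(\phi_i)\,dZ_i+\rho P_i^0\,dX_i\big).$$
For $j\in\mathcal I$ it follows that
$$[H,z_j]=\Phi(\phi_j),\qquad[H,M\ell_j]=V_j^0+(u_j^T\Sigma u_j)P_j^0.\tag{11}$$
For $j\notin\mathcal I$, these commutators are $0$ and $V_j^0$.

The series $\Phi_s$ is divisible by $t_s$. Induction along the iteration shows that all terms of $\phi^s$ have degree at least $s+1$, and all terms of $V^s$ have degree at least $s+2$. In particular, $V^{2k}$ vanishes on $\mathcal P_{2k}$. On this space, telescoping gives
$$\rho X_j=\phi_j^0-\phi_j^2+\dots\pm\phi_j^{2k},\qquad V_j^0=\phi_j^1-\phi_j^3+\dots\pm\phi_j^{2k-1}\qquad(j\in\mathcal I).\tag{12}$$

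Finally, define
$$\Pi_j=\Phi(\phi_j)+\sum_{\zeta}\sum_{\omega\ge1}e^{\zeta X_j+\omega Z_j}\qquad(j\in\mathcal I).$$

**Theorem 2.** *For an admissible pair and large $n$, the generator $K+H$ is positive, and the following hold in the order $\preceq_{K+H}$.*

*(a) Each summand of $\Pi_j$ is $\succeq0$, and $\sum_{j\in\mathcal I}\Pi_j\preceq Cn$.*

*(b) If $j\in\mathcal I$, then $\pm(\rho X_j)^a\preceq C\Pi_j$ for all $a\ge0$, and $\pm[H,M\ell_j]\preceq C\Pi_j$.*

*(c) If $j\notin\mathcal I$, then $\pm[H,M\ell_j]\preceq Cn$.*

### 4.4. Proof of Theorem 2

We expand the correction in trees and bound the associated matrices. This follows the graph-matrix approach to SOS lower bounds [1, 4], but the estimates needed here are elementary.

**Norms.** The functional $L_K$ is the expectation for a translated compound Poisson law. Put $\|h\|_K=L_K(h^2)^{1/2}$. For a family of operators $p=(p_\alpha)$, let $\|p\|$ be the least constant with
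$$\sum_\alpha\|p_\alpha h\|_K^2\le\|p\|^2\|h\|_K^2\qquad(h\in\mathcal P_k).$$
The family $(p_\alpha p'_\beta)$, and each of its subfamilies, has norm at most $\|p\|\|p'\|$. Multiplying a family by a scalar matrix costs at most the spectral norm of that matrix.

The orthonormal Charlier polynomials $c_d$ for a Poisson variable of mean $\Lambda$ satisfy $\sqrt\Lambda\,(c_d(t+1)-c_d(t))=\sqrt d\,c_{d-1}(t)$. Expanding $h\in\mathcal P_k$ in products of these polynomials gives
$$\sum_{i,\zeta,\omega}\Lambda_\omega\|(e^{\zeta X_i+\omega Z_i}-1)h\|_K^2\le k\|h\|_K^2.\tag{13}$$
Interpolating in $\zeta$ at $\omega=0$, and then in $(\zeta,\omega)$, we obtain
$$\|(X_i^a)_i\|\le C\lambda^{-1/2}\quad(a\ge1),\qquad\|(X_i^aZ_i)_i\|\le C\sqrt n\quad(a\ge0).\tag{14}$$

**Trees.** Let $T$ be a rooted tree with integers $a_v\ge0$ at its vertices, and let $d(T)=\sum_v(1+a_v)$. Define
$$\Theta_{T,i}=\sum_{(i_v)}\ \prod_{vw\text{ edge}}E_{i_vi_w}\prod_v\gamma Z_{i_v}(\rho X_{i_v})^{a_v},$$
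where the sum runs over all labelings by $\mathcal I$ with root label $i$. By (10), each $V_j^s$ is a linear combination of the operators $(E\Theta_T)_j$, and $M^2H$ is a linear combination of the operators $\sum_i\Theta_{T,i}$. Up to degree $2k$, the number of terms and their coefficients depend only on $k$. Induction on $T$, using (8) and (14), gives
$$\|(\Theta_{T,i})_i\|+\|((E\Theta_T)_j)_j\|\le C\rho^{d(T)}.\tag{15}$$

**Mixed terms.** Let $\operatorname{mult}(h\otimes h')=hh'$. For a generator $\chi$, the Leibniz rule reads
$$\chi\circ\operatorname{mult}=\operatorname{mult}\circ(\chi\otimes1+1\otimes\chi+\chi^\times),$$
where $\chi^\times$ collects the terms that differentiate both factors.

For a map $B$ on $\mathcal P_k\otimes\mathcal P_k$, let $\|B\|_*$ be the infimum of $\|p\|\|p'\|$ over all representations $B=\sum_\alpha p_\alpha\otimes p'_\alpha$. This norm of Haagerup type is subadditive and submultiplicative. By Cauchy–Schwarz,
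$$|L_K(\operatorname{mult}B(h\otimes h))|\le\|B\|_*\|h\|_K^2.$$
We claim that, for every vector $c$,
$$\Big\|\Big(\sum_ic_i\Theta_{T,i}\Big)^\times\Big\|_*\le C\|c\|_\infty\sqrt{\delta n}.\tag{16}$$

Only $d(T)\le2k$ matters. Fix one distribution of the derivatives between the two factors. Let $U$ and $U'$ be the sets of vertices that contribute to the left and the right factor. Both are nonempty, and together they cover $T$. Put $s=|U\cap U'|$. The corresponding term has the form
$$\sum_{\alpha\in\mathcal I^U,\ \beta\in\mathcal I^{U'}}\mathcal N_{\alpha\beta}\,p_\alpha\otimes p'_\beta.$$
Here $\mathcal N_{\alpha\beta}=c_{i_{\rm root}}\prod E_{i_vi_w}$ if $\alpha$ and $\beta$ agree on $U\cap U'$, and $\mathcal N_{\alpha\beta}=0$ otherwise. Each vertex has exactly one factor $Z_i$. So (8) and (14) give $\|p\|\|p'\|\le C\rho^{2k}\lambda^{-s/2}$.

To bound $\mathcal N$, remove the diagonal factor $c$, at the cost $\|c\|_\infty$. If $s\ge1$, start from a vertex of $U\cap U'$, whose matrix is the identity. If $s=0$, start from an edge between $U$ and $U'$, whose matrix has norm at most $\|E\|$. Now attach the remaining vertices one at a time.

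Attaching $w$ to $v$ produces one block for each label $i_w$. This block is the previous matrix, multiplied on a side containing $v$ by the diagonal matrix $D_{i_w}$ with entries $E_{i_vi_w}$.

- If $w\in U\cap U'$, the blocks are arranged diagonally. The norm is multiplied by at most $\nu$.
- Otherwise, the blocks form a single row or column. Since $\sum_{i_w}D_{i_w}^2\preceq\|E\|^2I$, the norm is multiplied by at most $\|E\|$.

Hence $\|\mathcal N\|\le C\|c\|_\infty\nu^{\max(s-1,0)}$. Since $\nu\le\sqrt\lambda\le1$, claim (16) follows from (8).

**Positivity.** We have $M^{-2}\le\nu$, $|E_{ji}|\le\nu$ and $\nu\sqrt{\delta n}\to0$. By (16), $\|\chi^\times\|_*=o(1)$ for $\chi=H$, for $\chi=V_j^s$, and uniformly for $\chi=H+\xi\cdot\phi_j$ with $\xi\in[-1,1]^{2k+1}$. Furthermore,
$$e^\chi(h^2)=\operatorname{mult}\,e^{\chi^\times}(e^\chi h\otimes e^\chi h).$$
Write $L=L_{K+H}$ and $g=e^Hh$. For large $n$, we conclude that
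$$\tfrac12\|e^{\xi\cdot\phi_j}g\|_K^2\le L\big(e^{\xi\cdot\phi_j}(h^2)\big)\le2\|e^{\xi\cdot\phi_j}g\|_K^2.\tag{17}$$
Taking $\xi=0$ proves that $K+H$ is positive.

**Proof of (a).** Averaging (17) gives $\Phi(\phi_j)\succeq0$. The other summands of $\Pi_j$ are translations, which map squares to squares. By (14) and (15), the family $(e^{\xi\cdot\phi_j}-1)_j$ has norm at most $C\rho^k\lambda^{-1/2}\le C\sqrt n$. By (13), the bound $C\sqrt n$ also holds for $(e^{\zeta X_j+\omega Z_j}-1)_j$. With (17), this gives $\sum_jL(\Pi_j(h^2))\le Cn\|g\|_K^2\le CnL(h^2)$.

**Proof of (b).** The middle expression in (17) is a polynomial in $\xi$ of degree at most $2k$, and it is nonnegative on the cube. By equivalence of norms, its derivatives at zero are bounded by $C$ times its average, which is $L(\Phi(\phi_j)(h^2))$. By (12),
$$\pm(\rho X_j)^a\preceq C\Pi_j,\qquad\pm V_j^0\preceq C\Pi_j.$$

In view of (11), it remains to treat $P_j^0=\gamma\,\mathbb E[\xi_0e^{\xi\cdot\phi_j}]Z_j$. Since $Z_j(h^2)=2hZ_jh$, Cauchy–Schwarz and (17) give
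$$|L(P_j^0(h^2))|\le L(\Phi(\phi_j)(h^2))+2\gamma^2\,\mathbb E\|e^{\xi\cdot\phi_j}Z_jg\|_K^2.$$
By (15) and interpolation on the grid points with $\omega\ge1$,
$$\|e^{\xi\cdot\phi_j}Z_jg\|_K^2\le C\rho^{2k}\max_a\|X_j^aZ_jg\|_K^2\le C\rho^{2k}\sum_\zeta\sum_{\omega\ge1}\|e^{\zeta X_j+\omega Z_j}g\|_K^2.$$
The last sum is at most $2L(\Pi_j(h^2))$ by (17), and $\gamma^2\rho^{2k}\le\rho^{2k+2}/n\le1$. This proves (b).

**Proof of (c).** For $V=V_j^0$, we have
$$L(V(h^2))=L_K\big(\operatorname{mult}\,e^{H^\times}(V\otimes1+1\otimes V+V^\times)(g\otimes g)\big).$$
By (15)–(17), its absolute value is at most $C\rho^k\|g\|_K^2\le CnL(h^2)$. ∎

## 5. Proof of the lower bound

### 5.1. A finite family of generators

For an admissible pair, $\operatorname{cov}K\preceq C\delta\Sigma^2\preceq\Sigma/2$ when $n$ is large. Also $\operatorname{cov}H=0$, since every term of $H$ contains some $Z_i$. Thus the *block*
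$$\mathcal B(\Sigma,\mathcal I)=2K+H+\tfrac12\partial_x^T(\Sigma-2\operatorname{cov}K)\partial_x$$
is positive and has covariance $\Sigma$.

Put $\Gamma=n/\delta$. Fix a depth $D$ that depends only on $k,\varepsilon$; it is chosen in Section 5.3. We define *states* $(\Psi,S)$ recursively. The initial state, of depth zero, is
$$\Psi=\tfrac12\partial_x^T\partial_x+\mathcal B(I_n,[N]),\qquad S=\emptyset.$$
Every state will have the form
$$\Psi=\tfrac12\partial_x^TQ\partial_x+\beta^T\partial_z+\sum_c\Big(H^c+\sum_{i,\zeta,\omega}\Lambda^c_{i\zeta\omega}J^c_{i\zeta\omega}\Big),\tag{18}$$
where $c$ indexes pairs $(\Sigma^c,\mathcal I^c)$, possibly with repetitions. For $j\in[N]$, define
$$W_j=\sum_c\sum_{i\in\mathcal I^c\setminus\{j\}}\sum_{\zeta,\omega}\Lambda^c_{i\zeta\omega}\,\zeta MR\,(u_j^T\Sigma^cu_i)\,J^c_{i\zeta\omega}.$$
This operator records the effect on the $j$-th constraint of the jumps attached to other indices.

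A state of depth less than $D$ has one *child* for each $j\in[N]$ and $t,\tau\in\{1,\dots,2k+1\}$. The child has the set $S\cup\{j\}$ and the generator
$$\Psi_{jt\tau}=\Psi+tW_j+\tau\Big(\mathcal B\big(\operatorname{cov}(\Psi+tW_j),\,[N]\setminus(S\cup\{j\})\big)+\Gamma\partial_{z_j}\Big).\tag{19}$$
We count the new block $\tau$ times in (18).

**Lemma 3.** *If $p$ in Lemma 2 is large enough in terms of $k$ and $D$, then for large $n$ every state has the following properties.*

*(i) There are at most $C$ pairs $(\Sigma^c,\mathcal I^c)$. All are admissible, and $\mathcal I^c\supset[N]\setminus S$.*

*(ii) $Q\succeq I_n$ and $\Lambda^c_{i\zeta\omega}=(2+o(1))\Lambda_\omega$, uniformly.*

*(iii) $\beta\ge0$, $\sum_j\beta_j\le C\Gamma$, and $\beta_j\ge\Gamma$ for $j\in S$.*

*(iv) $\operatorname{cov}\Psi=\kappa\Sigma^c$ for some $c$ and some $2\le\kappa\le2k+2$.*

*Proof.* Call a vector an *$S'$-vector* if it is a linear combination of at most $C$ elements of $\mathcal V_C(S')$, with coefficients bounded by $(\ln n)^C$. By multilinearity, applying (9) to a bounded number of $S'$-vectors gives an $S'$-vector, with a larger constant. We include the following assertion in the induction:

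(v) For every $S'\supset S$ with $|S'|\le D+1$, each $\Sigma^c$ maps $S'$-vectors to $S'$-vectors.

There are only $D$ steps, so the level $p$ that is needed depends only on $k$ and $D$.

For the initial state, admissibility follows from Lemma 2(iii) with singleton sets. The other assertions are immediate.

Consider a child (19). Adding $tW_j$ multiplies each intensity with $i\ne j$ by
$$1+t\zeta MR\,u_i^T\Sigma^cu_j=1+O(MR\nu)=1+o(1).$$
Consequently, $\Sigma':=\operatorname{cov}(\Psi+tW_j)$ satisfies $I_n\preceq\Sigma'\preceq CI_n$.

We verify (v) for $\Sigma'$ and $S'\supset S\cup\{j\}$. The difference $\Sigma'-\operatorname{cov}\Psi$ is a sum of at most $C$ matrices $\pm\zeta^2\Sigma^cG\Sigma^c$. Here
$$G=\sum_{i\in\mathcal I^c}R^2\Lambda^c_{i\zeta\omega}u_iu_i^T$$
is formed with either the old or the new intensities. By (iv) and (v) for the parent, it suffices to treat $G$. For $i\notin S'$, we have $i\in\mathcal I^c$ and
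$$R^2\Lambda^c_{i\zeta\omega}=2R^2\Lambda_\omega\prod_a\big(1+t_a\zeta MR\,u_i^T\Sigma^cu_{j_a}\big),$$
where the product runs over the steps taken since the block was created. Each $\Sigma^cu_{j_a}$ is an $S'$-vector. Also $R^2\Lambda_\omega\le1$ and $MR\le\sqrt n$.

If $b$ is an $S'$-vector, expanding the product shows that the terms of $Gb$ with $i\notin S'$ sum to an $S'$-vector. Each remaining term is a multiple of some $u_i$, $i\in S'$, with coefficient at most $C\|b\|$. This proves (v).

Now let $i\notin S\cup\{j\}$ and $l\ne i$. For $S'=S\cup\{j,l\}$, the vector $\Sigma'u_l$ is an $S'$-vector. Lemma 2(iii) gives $|u_i^T\Sigma'u_l|\le n^{-1/2}(\ln n)^C$, so the new pair is admissible. The remaining assertions follow from (19), with $\kappa=1+\tau$. ∎

### 5.2. The constraints in a single state

**Lemma 4.** *Every state is positive. For all $j\in[N]$ and $h\in\mathcal P_k$,*
$$L_\Psi(z_jh^2)\ge\beta_jL_\Psi(h^2),\qquad\sum_jL_\Psi(z_jh^2)\le C\Gamma L_\Psi(h^2),\tag{20}$$
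$$\big|L_\Psi(M\ell_jh^2)-L_\Psi(W_j(h^2))\big|\le CL_\Psi(z_jh^2).\tag{21}$$

*Proof.* By Lemma 3(ii), $\Psi$ is the sum of $\frac12\partial_x^T\partial_x$, the generators $K^c+H^c$, and generators of probability measures. Hence $\Psi$ is positive. By (7), Theorem 2 holds for every block in the order $\preceq_\Psi$.

We have $[J_{j\zeta\omega},z_j]=n\omega e^{\zeta X_j+\omega Z_j}$. Together with (11), this gives
$$\beta_j+\sum_{c:\,j\in\mathcal I^c}\Pi_j^c\ \preceq_\Psi\ [\Psi,z_j]\ \preceq_\Psi\ \beta_j+C\sum_{c:\,j\in\mathcal I^c}\Pi_j^c.\tag{22}$$
Now (20) follows from (6) and Theorem 2(a).

Next,
$$[J_{i\zeta\omega},M\ell_j]=\zeta MR\,(u_j^T\Sigma u_i)(J_{i\zeta\omega}+\zeta X_i).$$
Collecting the terms $\zeta X_i$ with the contribution of $Q$ gives
$$\begin{aligned}[\Psi,M\ell_j]-W_j={}&M\,u_j^T(\operatorname{cov}\Psi)\,\partial_x+\sum_c[H^c,M\ell_j]\\
&+\sum_{c:\,j\in\mathcal I^c}\sum_{\zeta,\omega}\Lambda^c_{j\zeta\omega}\,\zeta MR\,(u_j^T\Sigma^cu_j)J^c_{j\zeta\omega}.\end{aligned}$$
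We bound each of the three terms, with either sign, by $C$ times the left side of (22).

*First term.* If $j\notin S$, it equals $\kappa\rho X_j^c$ by Lemma 3(iv), and Theorem 2(b) applies. If $j\in S$, we use the standard Gaussian part of $\Psi$. The Hermite expansion gives $|\mathbb E\,\partial_v(h^2)|\le2\sqrt k\,\|v\|\,\mathbb Eh^2$ for that law. By (7), the first term is bounded by $CM\le C\beta_j$.

*Second term.* If $j\in\mathcal I^c$, use Theorem 2(b). Otherwise $j\in S$, so $\beta_j\ge n$, and Theorem 2(c) applies.

*Third term.* For $\omega=0$, the coefficient is at most $C\lambda MR\le C\rho$, and $J_{j\zeta0}=\sum_{a\ge2}(\zeta X_j)^a/a!$. Theorem 2(b) gives the bound. For $\omega\ge1$, the coefficient is at most $CMR/n\le C$. Each of $e^{\zeta X_j+\omega Z_j}$, $1$ and $X_j$ is bounded by $C\Pi_j^c$, with either sign.

By (6), this proves (21). ∎

### 5.3. Completion of the proof of Theorem 1

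The term $W_j$ in (21) is controlled by the children. Indeed, $L_{\Psi+tW_j}(h^2)$ is a polynomial in $t$ of degree at most $2k$, with derivative $L_\Psi(W_j(h^2))$ at zero. For fixed $t$, the expression $L_{\Psi_{jt\tau}}(h^2)$ is a polynomial in $\tau$ of degree at most $2k$, with value $L_{\Psi+tW_j}(h^2)$ at zero. Two Lagrange interpolations and (20) give
$$|L_\Psi(W_j(h^2))|\le C\sum_{t,\tau}L_{\Psi_{jt\tau}}(h^2)\le\frac C\Gamma\sum_{t,\tau}L_{\Psi_{jt\tau}}(z_jh^2)\tag{23}$$
for every state of depth less than $D$.

At depth $D$, a crude estimate suffices. Let $|h|$ be the Euclidean norm of the coefficient vector of $h$. Let $L_0$ be the uniform expectation on $[-1/n,1/n]^n\times[1,2]^N$. On this box, $M|\ell_j|\le1\le z_j$. There is an exponent $A$, depending only on $k$, such that for large $n$
$$|L_\Psi(W_j(h^2))|\le n^A|h|^2,\qquad L_0(h^2)\ge n^{-A}|h|^2.\tag{24}$$
For the first inequality, note that up to degree $2k$ the series $\Psi$ and $W_j$ have $n^{O_k(1)}$ coefficients, each of size at most $Cn^{O_k(1)}$. Only the constant $C$ depends on $D$, and $C\le n$ eventually. The second inequality follows by expanding $h$ in products of Legendre polynomials.

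Give each state of depth $d$ the weight $\Gamma^{-d}$. The total weight at that depth is $(400(2k+1)^2\delta)^d$. Choose $D>2A/\varepsilon$. For large $n$, the total weight at depth $D$ is then at most $n^{-2A}$. Define
$$L=L_0+\sum_{\text{states}}\Gamma^{-\text{depth}}L_\Psi.$$

Sum (20) and (21) with these weights. Below depth $D$, use (23); the factor $1/\Gamma$ there converts the weight of a parent into that of its children. At depth $D$, (24) bounds the total contribution of the terms $W_j$ by $L_0(h^2)\le L_0(z_jh^2)$. We obtain a constant $C_1$ such that, for all $h\in\mathcal P_k$,
$$L(h^2)\ge0,\qquad|L(M\ell_jh^2)|\le C_1L(z_jh^2),\qquad\sum_jL(z_jh^2)\le C_1\Gamma L(h^2).$$
Thus $L/L(1)$ is a $k$-functional for the full-dimensional polytope
$$\Big\{(x,z):\ C_1z_j\pm Mu_j^Tx\ge0\ \ (j\in[N]),\quad\sum_jz_j\le C_1\Gamma\Big\}.\tag{25}$$
We have $L(1)\le3$. The initial state has covariance $2I_n$, so $L(\|x\|^2)\ge2n$.

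On the other hand, Lemma 2(ii) shows that every point of (25) satisfies
$$\|x\|\le\frac{C_1^2\Gamma}{M\sqrt n}=\frac{C_1^2\sqrt n}{\delta M}.$$
Shrink the coordinates $z$ by a sufficiently small factor, and transport $L$ accordingly. The resulting polytope has $r_{\rm opt}\le2C_1^2\sqrt n/(\delta M)$. By Lemma 1, it has $r_k^2\ge2n/3$. Hence
$$r_k/r_{\rm opt}\ge\delta M/C=n^{k/(4k-1)-2\varepsilon}/C.$$

The dimension is $401n$, and there are $800n+1$ inequalities. For general $m$, take $n=\lfloor m/401\rfloor$ and form the product with $m-401n$ sufficiently short intervals centered at zero. A certificate for the product restricts to one for the original polytope, and $q\le2m$. Since $\varepsilon$ can be arbitrarily small, Theorem 1(b) follows. ∎

## 6. Conclusions

For polytopes with polynomially many facets, multipliers of fixed degree $2k$ certify the radius with worst-case exponent exactly $k/(4k-1)$. The bounded-degree certificates of Scherer and Hol therefore cannot be made accurate to within a dimension-free factor, whatever fixed degree is allowed.

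Our examples are probabilistic, and their analysis is asymptotic in $m$ for fixed $k$. We have not determined the factor $m^{o(1)}$, nor the corresponding exponents for regions described by linear matrix inequalities of polynomial size.

## A. Proof of Lemma 2

Choose the $u_j$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. An $N\times n$ matrix of independent signs has norm $O(\sqrt N+\sqrt n)$ with probability $1-o(1)$ [17, Theorem 4.4.5]. This gives (i).

Property (ii) is a form of Kashin's theorem [10]. The symmetrization and contraction inequalities [13] give
$$\mathbb E\sup_{\|x\|=1}\Big|\sum_j\big(|u_j^Tx|-\mathbb E|u_j^Tx|\big)\Big|\le4\,\mathbb E\Big\|\sum_ju_j\Big\|\le4\sqrt N.$$
Comparing second and fourth moments gives $\mathbb E|u_j^Tx|\ge(3n)^{-1/2}$ for unit $x$. Since $400/\sqrt3-160>1$, property (ii) holds with probability at least $1/2$.

For (iii) we use a leave-one-out argument, as in the analysis of message passing [3]. Regard $b\in\mathcal V_p(S)$ as an expression in the $u_j$. For $i\notin S$, let $b^{(i)}$ be the same expression with $u_i$ replaced by zero. It is independent of $u_i$. By Hoeffding's inequality,
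$$|u_i^Tb^{(i)}|\le n^{-1/2}\ln n\,\|b^{(i)}\|\tag{26}$$
fails with probability at most $2e^{-(\ln n)^2/2}$. There are only polynomially many triples $(S,b,i)$. We can therefore fix vectors that satisfy (i), (ii) and all instances of (26).

We show by induction on the level that
$$\|b\|,\qquad\sqrt n\,\|b-b^{(i)}\|,\qquad\sqrt n\,|u_i^Tb|\qquad(i\notin S)$$
are bounded by a power of $\ln n$. At level zero, $b=b^{(i)}$ is a unit vector and (26) applies.

Suppose that $P\ge1$ is such a bound for $b_1,\dots,b_s$, and write the vector (9) as $b=\sum_{l\notin S}c_lu_l$. Then $|c_l|\le P^s/\sqrt n$, so (i) gives $\|b\|=O(P^s)$. For $l\notin S\cup\{i\}$, we have $\sqrt n\,|u_l^Tb_a^{(i)}|\le2P$. The coefficients of $b^{(i)}$ thus satisfy
$$|c_l-c_l^{(i)}|\le(2P)^{s-1}\sum_{a=1}^s|u_l^T(b_a-b_a^{(i)})|.$$
Applying (i) twice, and adding the omitted term $c_iu_i$, gives $\|b-b^{(i)}\|=O_p(P^s/\sqrt n)$. Finally, (26) yields $\sqrt n\,|u_i^Tb|=O_p(P^s\ln n)$. ∎
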